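# Orienteering with Few Visits per Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation algorithms for orienteering return walks, which may pass through one vertex many times. We ask how much of this repetition is necessary. Given an $n$-vertex graph with edge lengths, vertices $s\ne t$ and a budget $B$, let OPT be the largest number of vertices on a *simple* $s$-$t$ path of length at most $B$. If the output must also be simple, the problem contains longest path. Unless P = NP, it then has no constant approximation in undirected graphs and no $n^{1-\epsilon}$ approximation in directed graphs. We show that a little repetition removes both barriers. Our deterministic polynomial-time algorithms find the following.

- In undirected graphs, a walk of length at most $B$ that reaches $\mathrm{OPT}/4$ distinct vertices and visits none more than 6 times.
- In directed graphs, a walk of length at most $B$ that reaches $\Omega(\mathrm{OPT}/\log^2 n)$ distinct vertices and visits each $O(\log^2 n)$ times.
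- In directed graphs with no budget, a walk that reaches at least as many distinct vertices as the longest simple $s$-$t$ path and visits each $O(\log^2 n)$ times.

## 1 Introduction

In the orienteering problem we are given a graph $G=(V,E)$ with non-negative integer edge lengths, distinct vertices $s,t$, and a budget $B$ that is at least the distance from $s$ to $t$. We seek an $s$-$t$ walk of length at most $B$ through as many distinct vertices as possible. Following the first constant-factor algorithms [5, 2], Chekuri, Korula and Pál [7] obtained a ratio of $2+\epsilon$ in undirected graphs and a poly-logarithmic ratio in directed graphs. A recent preprint [26] gives a constant ratio in directed graphs.

These guarantees put no limit on repeated visits. A solution computed in the metric closure may return to one hub between every two stops, even when an equally good route never repeats a vertex. This matters if a junction or relay can be used only a few times.

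Define the *load* of a walk at a vertex to be the number of visits to that vertex, and the load of the walk to be the maximum over all vertices. Throughout, a *path* is simple, and **OPT denotes the maximum number of vertices on an $s$-$t$ path of length at most $B$**. We cannot compare with the best unrestricted walk, as a star shows.

With load 1 the problem is hard even if all lengths are zero. Unless P = NP, longest path has no constant approximation in undirected graphs [18] and no $n^{1-\epsilon}$ approximation in directed graphs [4]. It is therefore natural to ask how much load an efficient algorithm needs in order to compete with OPT. We have not found this question in the literature, and we prove the following.

**Theorem 1.1** *In undirected graphs, a deterministic polynomial-time algorithm finds an $s$-$t$ walk of length at most $B$ and load at most $6$ with at least $\mathrm{OPT}/4$ distinct vertices.*

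**Theorem 1.2** *In directed graphs, a deterministic polynomial-time algorithm finds an $s$-$t$ walk of length at most $B$ and load $O(\log^2 n)$ with $\Omega(\mathrm{OPT}/\log^2 n)$ distinct vertices.*

**Theorem 1.3** *In directed graphs with no budget, a deterministic polynomial-time algorithm finds an $s$-$t$ walk of load $O(\log^2 n)$ with at least as many distinct vertices as every $s$-$t$ path.*

**Overview of Algorithmic Ideas and Other Results:** We round the cut relaxation for prize-collecting tours [3], in which $y_v$ is the extent to which $v$ is visited. The main difficulty is that most of the reward may lie on vertices with tiny $y_v$. Scaling up the solution to reach these vertices overloads those with large $y_v$.

The undirected algorithm of [7] starts from a result of Chaudhuri *et al.* [6]: one can find a tree whose prize minus length is at least that of the best path. We show that such a tree can be found with *maximum degree 4, with no loss in the objective* (Theorem 3.1). We keep $y$ variable throughout and drop a degree constraint once its vertex has few edges. Vertices without a constraint are simplified by trading prize against length. A counting argument shows that one of these steps is always available.

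In directed graphs a tree of low degree does not give a walk of low load, so we argue differently. We first build a heavily overloaded closed walk through all vertices with $y_v>1/(2n)$. We then thin it in $O(\log n)$ stages. Each stage cuts the walk at the vertices of large $y_v$, keeps an Eulerian half of the pieces, and reconnects them with a new walk built from the original fractional solution. The losses of the stages therefore add, and do not multiply.

**Related Work:** Low load is well studied when the vertices to be visited are prescribed. There are additive degree guarantees for spanning and Steiner trees [25, 21] and for subset tours and paths [12, 22]. In a Hamiltonian digraph one can find a spanning closed walk of load $O(\log n/\log\log n)$ [1].

Much less was known when the algorithm must choose the vertices. For a minimum-degree tree on $k$ terminals, even without lengths, the polynomial-time guarantees we know of lose polynomial amounts, such as $\tilde O(\sqrt k)$ [19, 15]. Poly-logarithmic guarantees take quasi-polynomial time [14, 20]. The degree-bounded prize-collecting algorithm of [19] approximates length plus penalty, which does not bound the prize collected.

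We use several earlier ideas. Lemma 2.1 adapts a reduction of Friggstad and Swamy [13], whose factor of 4 was noted by Dezfuli *et al.* [8]. Discounting, bypassing and contracting appear, without degree bounds, in [8]. Uncrossing and dropping degree constraints follow [17, 25, 21], and degree bounds that scale with fractional presence were used on tree inputs in [20]. In Section 4, merging representatives by cycles follows [11, 7], and grouping vertices by $y_v$ follows [24].

## 2 Preliminaries and Notation

We write $c(Q)$ for the length of a walk or tree $Q$, $V(Q)$ for its vertex set, and $d(u,v)$ for the distance from $u$ to $v$. As in [5, 7], the *excess* of an $a$-$b$ walk is $ex(Q)=c(Q)-d(a,b)$. The edges inside a vertex set $S$ are $E(S)$, the edges leaving it are $\delta(S)$, and in a digraph the arcs entering it are $\delta^-(S)$. A vector applied to a set denotes a sum, and $c(x)=\sum_e c_ex_e$.

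**From prize-collecting walks to orienteering, via excess:** An *$(m,\beta,\kappa)$-oracle* receives a graph, distinct vertices $a,b$ with $d(a,b)<\infty$, a vertex set $X\ni a$, and a rational $\lambda>0$. In polynomial time it returns at most $m$ walks $Q_i$ from $a$ to $b$, each of load at most $\kappa$, such that every $a$-$b$ path $P$ satisfies
$$\sum_i\bigl(|X\cap V(Q_i)|-\lambda\, ex(Q_i)\bigr)\ \ge\ |X\cap V(P)|-\beta\lambda\, ex(P).$$

**Lemma 2.1** *In directed or undirected graphs, an $(m,\beta,\kappa)$-oracle gives a polynomial-time algorithm that finds an $s$-$t$ walk of length at most $B$ and load at most $\kappa+2$ with at least $\mathrm{OPT}/(\beta+2m)$ distinct vertices.*

**Proof:** Let $P$ be an optimal path. If it has only two vertices, a shortest $s$-$t$ path suffices. Otherwise define the *slack* of $v$ as $B-d(s,v)-d(v,t)$. Slack is largest at $s$ and $t$, so its minimum $\sigma\ge0$ on $P$ is attained at an interior vertex $w$. We guess $w$ and OPT. Let $X\supseteq V(P)$ be the set of vertices with slack at least $\sigma$, and put $g=\mathrm{OPT}/(\beta+2m)$ and $\lambda=g/(\sigma+1)$.

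Split $P$ at $w$ into $P_1$ and $P_2$. Since $ex(P_1)+ex(P_2)\le\sigma$, the two numbers $|V(P_i)|-\beta\lambda\,ex(P_i)$ sum to at least $\mathrm{OPT}-\beta g=2mg$. We may assume that the first is at least $mg$, because we also run the algorithm on the reversed graph with $s$ and $t$ exchanged. The oracle then returns $s$-$w$ walks with
$$\sum_i|X\cap V(Q_i)|\ \ge\ g\Bigl(m+\sum_i\frac{ex(Q_i)}{\sigma+1}\Bigr).$$

The excess $e$ of a prefix of $Q_i$ is an integer that never decreases as the prefix grows. Divide the positions of $Q_i$ into segments according to $\lfloor e/(\sigma+1)\rfloor$. This gives at most $1+ex(Q_i)/(\sigma+1)$ segments, so some segment of some walk contains at least $g$ distinct vertices of $X$.

Trim that segment to its last vertex in $X$, and say it runs from $u$ to $v$. Its length is at most $d(s,v)-d(s,u)+\sigma$. Adding shortest paths from $s$ to $u$ and from $v$ to $t$ gives a walk of length at most $d(s,v)+\sigma+d(v,t)\le B$. The two paths add at most 2 to the load. $\square$

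We also need the splitting-off theorems. To *split off* a vertex $u$ is to pair its edges, replace each pair $vu,uv'$ by an edge $vv'$, and delete $u$ and any loops. In a digraph, each entering arc is paired with a leaving arc.

**Theorem 2.2 ([23, 10]; [9, 16])** *Let $u$ be a vertex of even degree, incident with no cut edge, in an undirected multigraph, or any vertex of an Eulerian directed multigraph. Then $u$ can be split off so that the maximum number of edge-disjoint $v$-$v'$ paths is unchanged for all $v,v'\ne u$.*

## 3 A 4-approximation with Load 6 in Undirected Graphs

Given vertex prizes $\pi$, the *value* of a tree or path $T$ is $\pi(V(T))-c(T)$.

**Theorem 3.1** *Given an undirected graph with non-negative rational lengths and prizes, and distinct vertices $s,t$ in one component, one can find in polynomial time a tree that contains $s$ and $t$, has maximum degree at most $4$, and has value at least that of every $s$-$t$ path.*

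We recurse on more general instances. An instance has a graph $(V,E)$, *terminals* $s$ and $t$ that may coincide, and a set $W\subseteq V\setminus\{s,t\}$ of *bounded* vertices. All other vertices are *free*. Lengths and prizes are non-negative, except that a terminal may have a negative prize.

If $s\ne t$, we add an auxiliary edge $f=st$ with the constant value $x_f=1$. It counts in cuts and degrees, but it is not in $E$ and a tree cannot use it. The linear program is
$$\begin{aligned}
\max\quad&\textstyle\sum_v\pi_vy_v-\sum_{e\in E}c_ex_e\\
&x(\delta(S))\ge2y_v&&(v\in S\subseteq V\setminus\{s\})&&(1)\\
&x(\delta(w))\le2y_w&&(w\in W)&&(2)\\
&y_s=y_t=1,\quad 0\le y\le1,\quad x\ge0.
\end{aligned}$$
Every $s$-$t$ path gives a feasible solution of the same value. Constraints (1) are separated by minimum cuts, so an optimal extreme point can be found in polynomial time. We will find a tree that contains the terminals, has degree at most 4 on $W$, and has value at least the LP optimum.

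### 3.1 Reducing the Instance:

Write $\rho(A)=\max_{v\in A}y_v$. A set $A$ of at least two free vertices is *dense* if
$$x(E(A))\ge y(A)-\rho(A).$$
We can test for a dense set in polynomial time. For each pair of distinct free vertices $a,b$, maximize the supermodular function $x(E(A))-y(A)+y_a$ over the free sets containing both, and check whether the maximum is non-negative.

> **LOWDEGREETREE:**
> If there is only one vertex, return it. Otherwise compute an optimal extreme point $(x,y)$ and delete the edges with $x_e=0$. Apply the first available rule, recurse, and lift the resulting tree as in Lemma 3.2.
>
> 1. *Release.* If some $w\in W$ has degree at most 4, make it free.
> 2. *Bypass.* If a free non-terminal $u$ has $\pi_uy_u=0$, delete it and join every two of its neighbors $v,v'$ by an edge of length $c_{vu}+c_{uv'}$.
> 3. *Contract.* If an edge of $E$ of length 0 joins two free vertices, contract it and add their prizes. The new vertex is free and inherits any terminal role.
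> 4. *Discount.* Take a dense set $A$ and $a\in A$ with $y_a=\rho(A)$. Subtract $\theta$ from the lengths in $E(A)$ and the prizes in $A\setminus\{a\}$, where $\theta$ is the largest amount that keeps lengths and non-terminal prizes non-negative. Then apply Rule 2 or Rule 3.

Among parallel edges of $E$ we keep only a shortest one, and move the $x$-values of the others onto it.

If Rules 1 and 2 are unavailable, then every $y_v$ is positive, since a bounded vertex with $y_w=0$ has no edges. In Rule 4 we therefore have $E(A)\ne\emptyset$. Thus $\theta$ is finite, and the discount makes Rule 2 or Rule 3 available.

**Lemma 3.2** *After each rule, the new LP has a feasible solution of value at least that of $(x,y)$. Any tree of the new instance that contains the terminals lifts to such a tree of the old instance, with no smaller value and no larger degree at any vertex of $W$.*

**Proof:** Release only drops a constraint.

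For Bypass, choose $K$ so that all numbers $Kx_e$, including $Kx_f$, are even integers, and treat them as edge multiplicities. By Menger's theorem, (1) says that there are at least $2Ky_v$ edge-disjoint $s$-$v$ paths for each $v\ne s$. Splitting off $u$ by Theorem 2.2 preserves these conditions and increases neither degrees nor total length. The prize lost is $\pi_uy_u=0$. To lift a tree, expand its new edges into two-edge paths through $u$ and take a spanning tree of the result. Only the degree of $u$ can increase, and $\pi_u\ge0$.

For Contract, give the new vertex the larger of the two $y$-values. The solution stays feasible and its value does not fall, since a vertex of negative prize already has $y=1$. To lift a tree containing the new vertex, restore the edge of length 0.

Discount changes the value of $(x,y)$ by $\theta\,(x(E(A))-y(A\setminus\{a\}))\ge0$. A tree $T$ has at most $|V(T)\cap(A\setminus\{a\})|$ edges inside $A$, so its old value is at least its new value. $\square$

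### 3.2 Structure of an Extreme Point:

It remains to show that some rule is available when $|V|\ge2$. If $W=\emptyset$, sum (1) over the singletons, and use $x(\delta(s))\ge2$ when $s\ne t$. This gives $x(E)\ge y(V)-1$, so $V$ is dense.

For the rest of this subsection, suppose that $W\ne\emptyset$ and that no rule is available. Then all $x_e$ and $y_v$ are positive, every bounded vertex has degree at least 5, and no set is dense.

Call a nonempty set $S\subseteq V\setminus\{s\}$ *tight* if $x(\delta(S))=2\rho(S)$, and call $v\in S$ a *leader* of $S$ if $y_v=\rho(S)$. The absence of dense sets has two consequences.

- **(a)** Every edge $uv\in E$ between free vertices has $x_{uv}<\min(y_u,y_v)$.
- **(b)** Every tight set $S$ with at least two vertices meets $W$. Indeed, $2x(E(S))=\sum_{v\in S}x(\delta(v))-x(\delta(S))\ge2y(S)-2\rho(S)$.

Fix a maximal laminar family $\mathcal L$ of tight sets. If $y_v=1$, put $M(v)=V$. Otherwise let $M(v)$ be the largest member of $\mathcal L$ of which $v$ is a leader, or $\{v\}$ if there is none. Two leaders of the same member of $\mathcal L$ have the same $M$. Let $q$ be the number of distinct sets $M(v)\ne V$.

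**Lemma 3.3** $|E|+q\le|\mathcal L|$.

**Proof:** Consider perturbations $(\Delta x,\Delta y)$ in which $\Delta x_f=0$, the number $\Delta y_v$ depends only on $M(v)$, and $\Delta y_v=0$ when $M(v)=V$. They form a space of dimension $|E|+q$. Impose
$$\Delta x(\delta(S))=2\Delta y_v\tag{3}$$
for every $S\in\mathcal L$ and every leader $v$ of $S$. This amounts to one equation per set. If the lemma fails, there is a nonzero solution.

We claim that this solution satisfies (3) for every tight set and leader. Two sets *cross* if they intersect and neither contains the other. Take a counterexample $(S,v)$ that crosses the fewest members of $\mathcal L$. By maximality, $S$ crosses some $Z\in\mathcal L$. Let $u$ be a leader of $Z$.

If $u$ or $v$ lies in $S\cap Z$, let $S_1,S_2$ be $S\cap Z$ and $S\cup Z$. Otherwise let them be $S\setminus Z$ and $Z\setminus S$. In both cases one of these sets contains $u$ and the other contains $v$, so
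$$2y_u+2y_v=x(\delta(S))+x(\delta(Z))\ge x(\delta(S_1))+x(\delta(S_2))\ge2y_u+2y_v.$$
Hence $S_1$ and $S_2$ are tight, with $u$ and $v$ as their leaders. Since $x$ is positive, every edge is counted equally often by the two pairs of cuts. Every member of $\mathcal L$ that crosses $S_i$ also crosses $S$, and $Z$ does not cross $S_i$. So (3) holds for $S_1$, $S_2$ and $Z$, and therefore for $(S,v)$. This proves the claim.

An equality in (2) is the equation of the tight set $\{w\}$. Thus the perturbation preserves every constraint that holds with equality, contradicting the choice of an extreme point. $\square$

Let $U$ be the set of free vertices other than $s$. By (b), every member of $\mathcal L$ is a singleton in $U$ or meets $W$. The nonempty intersections $S\cap W$ form a laminar family, so there are at most $2|W|-1$ distinct ones. The members with a given nonempty intersection form a chain. If $S'\subset S$ are consecutive in such a chain, call $S\setminus S'\subseteq U$ a *ring*. Let $N$ be the number of rings.

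The rings are pairwise disjoint. Otherwise some ring $S\setminus S'$ would meet a member $Z\subsetneq S$ of $\mathcal L$ that meets $W$. Then $Z$ also meets $S'$, so $S'\subsetneq Z\subsetneq S$, and $S',S$ are not consecutive.

Call $u\in U$ *tied* if $\{u\}\in\mathcal L$ and $M(u)\ne\{u\}$. Let $p$ be the number of tied vertices, and $q'$ the number of distinct sets $M(u)\ne V$ with $u$ tied. Every untied $u\in U$ with $\{u\}\in\mathcal L$ contributes its own singleton to $q$. Lemma 3.3 therefore gives $|E|+q'\le p+N+2|W|-1$. Also $\sum_{v\ne s}\deg(v)\le2|E|$, because $\deg(s)\ge2$ when $f$ is present. Hence
$$\sum_{w\in W}\deg(w)+\sum_{u\in U}\deg(u)+2q'\ \le\ 2p+2N+4|W|-2.\tag{4}$$

Each tied vertex $u$ now places $\lfloor x_e/\min(y_u,y_v)\rfloor$ *marks* on each incident edge $e=uv$. Let $\mu$ be the total number of marks.

**Proposition 3.4** $\mu\le|W|+2q'+1$.

**Proof:** The edge $f$ receives at most one mark. By (a), every other marked edge joins a tied vertex $u$ to some $w\in W$.

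First fix $w$ and consider the marked edges $uw$ with $y_w\le y_u$. Each mark accounts for $y_w$ of the total $x(\delta(w))=2y_w$. Two marks would put this total on at most two edges, but $w$ has at least five edges of positive value. So these edges carry at most $|W|$ marks over all $w$.

If $y_w>y_u$, then $M(u)\in\mathcal L$ and the edge leaves $M(u)$. Each mark accounts for $y_u$ of $x(\delta(M(u)))=2y_u$. So these edges carry at most $2q'$ marks. $\square$

**Proposition 3.5** $\sum_{u\in U}\deg(u)+\mu\ge2p+2N$.

**Proof:** Define the *surplus* of a tied vertex as its degree, plus the number of marks it places, minus 2. The surplus of any other vertex of $U$ is its degree. We must show that the total surplus is at least $2N$.

Every surplus is at least 1. Indeed, all degrees are positive, a tied vertex of degree 1 places at least two marks, and a tied vertex of degree 2 places at least one. Since the rings are disjoint, it remains to show that a vertex $u$ that forms a ring $S\setminus S'$ by itself has surplus at least 2.

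Divide the edges at $u$ into those going to $S'$ and those leaving $S$. Let $x_{\rm in}$ and $x_{\rm out}$ be the total values of the two groups. Then
$$x_{\rm out}-x_{\rm in}=2\rho(S)-2\rho(S')\ge0,\qquad x_{\rm out}+x_{\rm in}\ge2y_u.$$
Since $\rho(S)=\max(y_u,\rho(S'))$, we get $x_{\rm out}\ge y_u$ and $x_{\rm in}\ge\min(y_u,\rho(S'))$. Both groups are thus nonempty, which suffices if $u$ is not tied. If $u$ is tied, each group has either at least two edges or a single marked edge. The surplus is then at least $4-2=2$. $\square$

Substituting both propositions into (4) gives $\sum_{w\in W}\deg(w)\le5|W|-1$. This contradicts the assumption that every bounded vertex has degree at least 5. So a rule is always available.

**Proof of Theorem 3.1.** Attach new terminals of prize 0 to $s$ and $t$ by edges of length 0, make every original vertex bounded, and run LOWDEGREETREE. Each iteration decreases $|V|+|W|$. After an initial scaling, lengths and prizes are integers whose largest absolute value grows by at most a constant factor per iteration. So the running time is polynomial.

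By Lemma 3.2, the tree has value at least the initial LP optimum. A vertex has at most four edges in the graph in which it is released, and lifting through the earlier steps does not increase its degree. Finally, delete the two new terminals. $\square$

### 3.3 From trees to walks:

**Proof of Theorem 1.1.** By Lemma 2.1, it suffices to give a $(1,2,4)$-oracle. Apply Theorem 3.1 to $a,b$ with lengths $2\lambda c$, prize 1 on $X$, and prize 0 elsewhere. Double the edges of the resulting tree $T$ that are not on its $a$-$b$ path. An Euler trail $Q$ of the result has load at most 4, and $ex(Q)\le2(c(T)-d(a,b))$. For every $a$-$b$ path $P$,
$$|X\cap V(Q)|-\lambda\,ex(Q)\ \ge\ |X\cap V(T)|-2\lambda\,(c(T)-d(a,b))\ \ge\ |X\cap V(P)|-2\lambda\,ex(P).\qquad\square$$

## 4 Orienteering with Low Load in Directed Graphs

We first work with closed walks, viewed as connected Eulerian multigraphs, so that load is in-degree. Fix a digraph on $n\ge2$ vertices with non-negative lengths and a root $r$. A *fractional cycle* is a rational circulation $x\ge0$ such that, with $y_v=x(\delta^-(v))$,
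$$y_r=1,\qquad x(\delta^-(S))\ge y_v\quad(v\in S\subseteq V\setminus\{r\}).$$
Taking $S=V\setminus\{r\}$ shows that $y\le1$. Every simple cycle through $r$ is a fractional cycle, and linear functions can be optimized over fractional cycles in polynomial time. Put
$$\alpha=3\lceil\log_{8/7}n\rceil,\qquad J=\lceil\log_2n\rceil,\qquad \Gamma=(2\alpha+1)(J+1)=O(\log^2n).$$

We begin by visiting a prescribed set. The usual cycle covers are computed in the metric closure, which does not control the load at intermediate vertices. We instead find the cycles by a single flow computation in two copies of the graph.

**Lemma 4.1** *Let $z\ge0$ be a rational circulation and $R$ a nonempty vertex set. Suppose $z(\delta^-(S))\ge1$ whenever $S$ contains some but not all of $R$. In polynomial time one can find a closed walk through all of $R$ with length at most $\alpha\,c(z)$ and load at most $\alpha\lceil z(\delta^-(v))\rceil$ at every vertex $v$.*

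**Proof:** Delete the arcs outside the support of $z$. We maintain an Eulerian arc multiset $F$, initially empty, and a set of *representatives*, initially $R$. Every vertex of $R$ and every arc of $F$ stays connected in $F$ to a representative. We describe one round, in which there are $h\ge2$ representatives.

*The network.* Given a coloring of the representatives by 0 and 1, take two copies of the graph, with vertices $v_0$ and $v_1$. Allow at most $\lceil z(\delta^-(v))\rceil$ units of flow to enter each $v_i$ on the arcs of its own copy. For each representative $u$ of color $i$, add a *switch arc* from $u_{1-i}$ to $u_i$, with capacity 1 and length 0. Compute a circulation that maximizes
$$(\text{flow on switch arcs})-\frac{h}{4c(z)}\cdot(\text{length}),\tag{5}$$
omitting the second term if $c(z)=0$. The capacities are integers, so we may take this circulation to be integral.

Label the representatives by distinct vectors in $\mathbb F_2^{\lceil\log_2h\rceil}$, and try every linear function as the coloring. There are at most $2h$ of these, and any two representatives get different colors under exactly half of them.

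*Some coloring achieves $h/4$.* Choose $K$ with $Kz$ integral, and view $Kz$ as a multigraph. Join a new vertex $\hat u$ to each representative $u$ by $K$ arcs in each direction. There are $K$ arc-disjoint paths from any new vertex to any other.

Split off all original vertices by Theorem 2.2. Connectivity is preserved, so each $\hat u$ has exactly $K$ arcs to, and $K$ arcs from, other new vertices. These arcs stand for walks between distinct representatives, and the walks are arc-disjoint in $Kz$. Give each walk weight $1/K$.

Route each walk from $u$ to $u'$ in the copy indexed by the color of $u$. If $u'$ has the other color, continue along its switch arc. The result is a feasible circulation of length at most $c(z)$. Its flow on switch arcs is $h/2$ on average over the colorings, so for some coloring (5) is at least $h/4$.

*Merging.* Take the best integral circulation found. It uses at most $h$ switch arcs, so its length is at most $3c(z)$. It also uses at least $h/4$ switch arcs. Decompose it into cycles, and add to $F$ the projections of the cycles that contain a switch arc.

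Each such cycle contains at least two switch arcs, and each switch arc lies on at most one cycle. For each cycle, keep one of the representatives whose switch arcs it uses and retire the others. This preserves the invariant, retires at least $h/8$ representatives, and adds at most $2\lceil z(\delta^-(v))\rceil$ to the load at $v$.

After at most $\alpha/3$ rounds one representative remains, and $F$ is the required walk. $\square$

Now let $x$ be a fractional cycle, $X$ a vertex set, and $\lambda\ge0$ a rational. For $0\le j\le J$ define
$$R_j=\{v: y_v>2^{-j-1}\}.$$
These sets grow with $j$, and all contain $r$. A circulation has the same value in both directions across a cut, so Lemma 4.1 applies to $R_j$ and $z=2^{j+1}x$. Let $F_j$ be the resulting closed walk.

> **THINWALK:**
> Set $Q_J=F_J$. For $j=J,J-1,\dots,1$:
>
> 1. Cut $Q_j$ into *pieces* at every visit to $R_{j-1}$. Regard the pieces as the arcs, possibly loops, of an Eulerian multigraph $D$ on $R_{j-1}$.
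> 2. Assign each vertex of $(X\cap V(Q_j))\setminus R_{j-1}$ to one piece containing it. The *profit* of a piece is the number of vertices assigned to it minus $\lambda$ times its length.
> 3. Choose a most profitable Eulerian subset of the arcs of $D$ in which each in-degree is at most half the in-degree in $D$, rounded up.
> 4. Let $Q_{j-1}$ consist of the chosen pieces together with $F_{j-1}$.
>
> Return $Q_0$.

The subset in Step 3 need not be connected, so this step is a circulation problem with integer capacities. The vector with all entries $1/2$ is feasible for it. The chosen pieces therefore have at least half of the total profit. Each piece starts on $F_{j-1}$, so $Q_{j-1}$ is again a closed walk, and it contains $R_{j-1}$.

**Lemma 4.2** *The walk $Q_0$ has load at most $\Gamma$.*

**Proof:** Fix $v$, and let $\ell_j$ be the load of $Q_j$ at $v$. Let $i$ be the least index with $v\in R_i$, or $i=J$ if there is none. In either case $y_v\le2^{-i}$. With $\omega_j=\max(1,2^{j-i})$, the load of $F_j$ at $v$ is at most $2\alpha\omega_j$.

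If $j>i$, then $v\in R_{j-1}$, so $\ell_{j-1}\le\lceil\ell_j/2\rceil+2\alpha\omega_{j-1}$ and $\omega_j=2\omega_{j-1}$. If $j\le i$, then $\ell_{j-1}\le\ell_j+2\alpha$ and $\omega_j=\omega_{j-1}=1$. In both cases
$$\ell_{j-1}/\omega_{j-1}\le\ell_j/\omega_j+2\alpha+1.$$
Since $\ell_J/\omega_J\le2\alpha$ and $\omega_0=1$, we get $\ell_0\le\Gamma$. $\square$

**Theorem 4.3** *Given a fractional cycle $x$, a set $X$ and a rational $\lambda\ge0$, one can find in polynomial time a closed walk $Q$ through $r$, of load at most $\Gamma$, with*
$$|X\cap V(Q)|-\lambda\,c(Q)\ \ge\ y(X)-\Gamma\lambda\,c(x)-\tfrac12.$$

**Proof:** Take $Q=Q_0$, whose load is bounded by Lemma 4.2. Let
$$\Phi_j=|(X\cap V(Q_j))\setminus R_j|-\lambda\,c(Q_j),\qquad k_j=|X\cap(R_j\setminus R_{j-1})|,$$
where $R_{-1}=\emptyset$. The total profit in iteration $j$ is $\Phi_j+k_j$, so
$$\Phi_{j-1}\ge\tfrac12(\Phi_j+k_j)-\lambda\,c(F_{j-1}).$$
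Starting from $\Phi_J\ge-\lambda\,c(F_J)$, we obtain
$$|X\cap V(Q)|-\lambda\,c(Q)=\Phi_0+k_0\ \ge\ \sum_{j=0}^J2^{-j}k_j-\lambda\sum_{j=0}^J2^{-j}c(F_j).$$

Each vertex counted by $k_j$ has $y_v\le2^{-j}$. The vertices outside $R_J$ have total $y$-value at most $n2^{-J-1}\le1/2$. Hence the first sum is at least $y(X)-1/2$. By Lemma 4.1, the second sum is at most $2\alpha(J+1)c(x)\le\Gamma c(x)$. $\square$

**Proof of Theorem 1.2.** We construct an oracle for Lemma 2.1. Delete the vertices not reachable from $a$, and give each arc the length $c'_{uv}=c_{uv}+d(a,u)-d(a,v)\ge0$. The $c'$-length of an $a$-$b$ walk is its excess. Add a root $r\notin X$ with arcs $br$ and $ra$ of length 0, so that every $a$-$b$ path extends to a simple cycle through $r$.

Compute a fractional cycle that maximizes $y(X)-\Gamma\lambda\,c'(x)$, and apply Theorem 4.3. Deleting $r$ leaves at most $\Gamma$ walks from $a$ to $b$, each of load at most $\Gamma$. They satisfy the oracle inequality with $\beta=\Gamma$, up to an additive $1/2$.

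Include also a shortest $a$-$b$ path. It has no excess and contains $a\in X$, so it covers this loss. We thus have a $(\Gamma+1,\Gamma,\Gamma)$-oracle, and Lemma 2.1 gives ratio $3\Gamma+2$ and load $\Gamma+2$. $\square$

**Proof of Theorem 1.3.** Let $a\ne b$ lie in a strongly connected component $Z$. Add a root $r$ and arcs $br,ra$ to $G[Z]$. Apply Theorem 4.3, with $X=Z$ and $\lambda=0$, to a fractional cycle that maximizes $y(Z)$. Vertex counts are integers, so the closed walk contains at least as many vertices of $Z$ as any $a$-$b$ path.

Delete one passage through $r$, and replace every other passage by a fixed $b$-$a$ path in $G[Z]$. This gives an $a$-$b$ walk $Q_{ab}$ inside $Z$ of load at most $2\Gamma$. Let $Q_{aa}$ be the single vertex $a$.

An $s$-$t$ path meets each component in at most one subpath. Replacing these subpaths by the corresponding walks $Q_{ab}$ does not reduce the number of distinct vertices. Dynamic programming in topological order finds the best $s$-$t$ concatenation of such walks, joined by arcs between components. The components are disjoint, so its load is $O(\log^2n)$. $\square$

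## 5 Open Problems

- Does load 2 allow a constant ratio in undirected graphs? Our ratio of 4 is also weaker than the $2+\epsilon$ of [7] for unrestricted walks. Can that ratio be reached with constant load?
- Can the degree in Theorem 3.1 be lowered to 3? Degree 2 would solve the Hamiltonian path problem.
- Does Theorem 1.3 hold with load $O(\log n)$, or even with constant load? We know no hardness result beyond load 1.
- Can the constant ratio for directed orienteering [26] be combined with poly-logarithmic load?
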